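\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{mathtools,amssymb,amsthm}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}
\DeclareMathOperator{\E}{\mathbf{E}}
\renewcommand{\P}{\operatorname{\mathbf{P}}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Poi}{Poisson}
\newcommand{\R}{\mathbf{R}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\abs}[1]{\lvert #1\rvert}
\newcommand{\Mhat}{\widehat{M}}
\newcommand{\Khat}{\widehat{K}}
\newcommand{\Ahat}{\widehat{A}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cR}{\mathcal{R}}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\title{Completing an arbitrary matrix under Poisson noise}
\author{Claude}
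\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the estimation of a matrix of Poisson rates from counts observed at a random subset of its entries, with no assumption on rank, coherence or conditioning. Our benchmark is an oracle that knows the inner products between all columns and predicts each entry by the best linear function of the observations in its row. We give a polynomial-time estimator that matches the prediction error of this oracle within a constant factor, column by column, for \emph{every} sufficiently tall matrix. The comparison excludes a small fraction of the rows and columns, and it reduces the oracle's sampling probability by a squared logarithmic factor. It follows from an error bound that holds for matrices of any shape and covers all entries. In this bound, the cost of missing data scales with the estimation error itself, through a fixed-point equation, instead of with the signal. We also show that the oracle is Bayes-optimal within a constant factor in gamma--Poisson factor models, whatever the number and shape of the factors.
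\end{abstract}

\section{Introduction}

\subsection{Count data without a structural model}

Let $M$ be a nonnegative $m\times n$ matrix. Each pair $(i,j)$ is placed in a set $\Omega$ independently with probability $p$, and for $(i,j)\in\Omega$ we observe independent counts $X_{ij}\sim\Poi(M_{ij})$. When $M$ has rank $r$, McRae and Davenport \cite{MD} showed that singular value thresholding achieves
\begin{equation}\label{eq:md}
\norm{\Mhat-M}_F^2\lesssim\frac rp\Big(\max_i\sum_j\big[M_{ij}+(1-p)M_{ij}^2\big]+\max_j\sum_i\big[M_{ij}+(1-p)M_{ij}^2\big]\Big)
\end{equation}
up to additive logarithmic terms, and that this rate is minimax. The linear terms come from the Poisson noise. The quadratic terms come from the missing entries, and they dominate when the counts are large. The lower bound for the quadratic terms uses very coherent matrices, so \cite{MD} asked whether they disappear under additional structure, and what happens when the rank is only approximately small.

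Count matrices need not fit any one structural hypothesis. Word frequencies, for example, span many orders of magnitude. Some words are well explained by a few topics, some need many, and some are unrelated to the rest. A bound that pays for the hardest column says nothing about the others. We therefore address the question behind those of \cite{MD}: given an arbitrary matrix, how accurately can each of its rows and columns be recovered?

\subsection{Summary of main results for arbitrary matrices}

We write $M_i$ for the $i$th row of $M$, $M_{\cdot j}$ for its $j$th column and $\sigma_k(M)$ for its singular values. The symbol $\norm{\cdot}$ denotes the Euclidean or operator norm, and $C$ denotes a universal constant that may change from line to line.

Let $s$ bound the total noise variance in every row and column; for Poisson counts, this is a bound on the row and column sums of $M$. Let $q=c_0p/L^2$, where $c_0$ is a universal constant and $L$ is logarithmic in $m+n$, $s$ and the inverse failure probability. Define $h_1,\dots,h_m$ to be the smallest nonnegative solution of
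\begin{equation}\label{eq:fixed}
h_i=\min_{w\in\R^m}\Big\{\Big\lVert M_i-\sum_kw_kM_k\Big\rVert^2+\frac1q\sum_kw_k^2\,(s+h_k)\Big\},
\end{equation}
and define $h'_1,\dots,h'_n$ in the same way from the columns. Put
\[
a_i=1+h_i/s,\qquad b_j=1+h_j'/s .
\]
Theorem~\ref{thm:upper} gives a polynomial-time estimator, which is not told $h$ or $h'$, such that with high probability
\begin{equation}\label{eq:summary}
\sum_j\frac{(\Mhat_{ij}-M_{ij})^2}{b_j}\le C(s+h_i)\quad\text{for all }i,\qquad
\sum_i\frac{(\Mhat_{ij}-M_{ij})^2}{a_i}\le C(s+h'_j)\quad\text{for all }j,
\end{equation}
and
\begin{equation}\label{eq:D}
\sum_{i,j}\frac{(\Mhat_{ij}-M_{ij})^2}{a_ib_j}\le C\cD,\qquad\text{where}\quad \cD=\sum_k\min\Big\{\sigma_k(M)^2,\frac sq\Big\}.
\end{equation}

To compare this with \eqref{eq:md}, take $w$ in \eqref{eq:fixed} to be the $i$th row of the projection onto the column space of $M$. For a matrix of rank $r$ this gives
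\[
\sum_ih_i\le\frac rq\Big(s+\max_ih_i\Big).
\]
This has the form of \eqref{eq:md}, except that the squared norm $\sum_jM_{ij}^2$ of a row has been replaced by its error $h_i$. For incoherent matrices all the weights are at most $2$, and only the variance term remains (Corollary~\ref{cor:structured}).

The main use of \eqref{eq:fixed} is that it can be compared with an oracle. Suppose that we knew the Gram matrix $M^TM$ and saw the noisy entries of a row in a set $T$ of columns. We could then predict the $j$th entry of that row by the best linear combination of these observations. If each column has total noise variance $s$ and belongs to $T$ independently with probability $p'$, the resulting error in column $j$ is
\begin{equation}\label{eq:oracle}
e_j(p')=\E_T\min_{w\in\R^T}\Big\{\Big\lVert M_{\cdot j}-\sum_{k\in T}w_kM_{\cdot k}\Big\rVert^2+s\norm w^2\Big\}.
\end{equation}
Corollary~\ref{cor:oracle} states that, for every matrix and every $\eta\in(0,1]$, there are sets $\cI$ and $\cJ$, containing all but $CLn$ rows and all but $4\eta n$ columns, such that
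\begin{equation}\label{eq:headline}
\sum_{i\in\cI}(\Mhat_{ij}-M_{ij})^2\le C\big(s+e_j(\eta q)\big)\quad\text{for all }j\in\cJ,\qquad
\sum_{i\in\cI,\,j\in\cJ}(\Mhat_{ij}-M_{ij})^2\le C\sum_{j=1}^ne_j(\eta q).
\end{equation}
The estimator reports the set $\cI$. Almost all rows are kept once $m\gg Ln$. This requirement does not involve $p$, so it includes cases in which most pairs of columns are never observed in a common row. Section~\ref{sec:matching} treats other shapes.

\subsection{Summary of main results for factor models}

In the gamma--Poisson model of text \cite{Canny}, each row of rates is a combination of fixed nonnegative topics with independent gamma coefficients. Theorem~\ref{thm:bayes} shows that in this model the linear oracle is within a constant factor of the Bayes estimator that is \emph{given the topics}. Thus \eqref{eq:headline} holds with $e_j$ replaced by the Bayes risk of column $j$. We need no anchor words, no separation between topics and no bound on their number. In the sense of \eqref{eq:headline}, the price of not knowing the topics is a factor of order $L^2$ in the sampling probability.

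\subsection{Computation and outline of the argument}

The estimator runs for $L$ rounds and halves a target error level in each. A round solves one semidefinite program and performs polynomially many standard matrix operations. It first re-estimates the matrix from fresh samples of the current residual. It then lowers the influence of the rows and columns that cannot keep up with the new level. Equation \eqref{eq:fixed} limits how far this reweighting can go. We treat the semidefinite programs as solved exactly, and we have not optimized any constants.

The main obstacle is that the residual of an arbitrary matrix can have huge entries that are never sampled. The estimator therefore cannot measure the row norms or leverage scores that it needs to control. We handle this with two sets of weights. The learned weights control a \emph{clipped} residual, which can be measured, and so they make the large entries sparse. The unknown weights from \eqref{eq:fixed} control the \emph{size} of the large entries. Together these two facts make the large entries negligible in operator norm, which closes the induction.

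\subsection{Comparison to prior work}

Exact recovery of incoherent low-rank matrices goes back to \cite{CR}. The optimal sampling rate was recently established for nuclear norm minimization \cite{Hariri1,Yan} and for a nonconvex method \cite{Hariri2}; see also \cite{CLY}. Stability under noise was studied in \cite{CP}, and sharp noisy rates under conditions on the rank and condition number appear in \cite{CCFMY}. Coherent matrices can be completed when the sampling follows their leverage scores \cite{CBSW}, and some corrupted columns can be tolerated when the remaining ones have low rank \cite{CXCS}. Each of these results concerns a prescribed class of matrices. On their own classes, several of them, like \eqref{eq:md}, have better logarithmic factors than ours.

The closest result is the partial completion theorem of Kelner, Li, Liu, Sidford and Tian \cite{KLLST}. From about $m^{1+o(1)}r$ entries of a rank-$r$ matrix plus a perturbation, they recover $99\%$ of the rows and columns without incoherence. Their error is the Frobenius norm of the entire perturbation. In \eqref{eq:headline} there is no rank parameter, random noise is averaged out, and each column is held to its own oracle error. Moreover, \eqref{eq:summary} also bounds the error in the discarded rows and columns. From \cite{KLLST} we take the ideas of iterating on freshly sampled residuals and of tolerating a sparse set of unseen errors.

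Dobriban, Leeb and Singer \cite{DLS} construct empirical best linear predictors for missing data and prove asymptotic optimality in spiked models of fixed rank. We know of no earlier comparison with the best linear predictor that holds for every Gram matrix with a nearly linear number of rows.

Several other ingredients are borrowed. Stagewise reduction of the error level appears in \cite{JN}. Shrinking rows until their leverage scores are small comes from \cite{CLMMPS}; it is related to Forster's scaling \cite{Forster}, and row weighting was proposed for coherent matrix completion in \cite{WZZ}. We use ridge leverage scores as in \cite{AM}. Clipping observations and thinning Poisson counts are standard devices.

\subsection{Paper outline}

Section~\ref{sec:upper} defines the estimator and proves \eqref{eq:summary} and \eqref{eq:D}. Section~\ref{sec:lower} proves two lower bounds, one for the linear oracle and one for arbitrary estimators in factor models. It deduces \eqref{eq:headline} and discusses the remaining gaps.

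\section{Upper bounds}\label{sec:upper}

\subsection{Arbitrary matrices}

To allow centering and normalization, we use a slightly more general model. For $(i,j)\in\Omega$ we observe $X_{ij}\sim\Poi(\lambda_{ij})$, and the target is $M_{ij}=c_{ij}\lambda_{ij}+c'_{ij}$ with known real numbers $c_{ij},c'_{ij}$. Let $d=m+n$ and $\epsilon\in(0,1)$. The estimator is given $p$, a number $s>0$ and an integer $L$ such that
\begin{equation}\label{eq:params}
\max_i\sum_jc_{ij}^2\lambda_{ij}\le s,\qquad \max_j\sum_ic_{ij}^2\lambda_{ij}\le s,\qquad 2^L\ge\max\Big\{\frac d\epsilon,\frac{\norm M}{\sqrt s}\Big\}.
\end{equation}
When $M_{ij}=\lambda_{ij}$, the first two conditions imply $\norm M\le s$, so it suffices that $2^L\ge\max\{d/\epsilon,\sqrt s\}$. We fix
\[
\delta=10^{-5},\qquad p_0=\frac p{3L},\qquad\beta=\frac{\delta^2p_0}L,\qquad\alpha=\delta\beta,\qquad\gamma=40\sqrt\alpha,\qquad q=\delta^2\alpha=\frac{\delta^5p}{3L^2}.
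\]

\begin{theorem}\label{thm:upper}
There is a polynomial-time estimator that returns a matrix $\Mhat$ and weights $\hat a_i,\hat b_j\ge1$ such that, for every $M$ satisfying \eqref{eq:params}, the following hold with probability at least $1-\epsilon$.
\begin{enumerate}
\item[(a)] For every row $i$ and every column $j$, respectively,
\[
\sum_j\frac{(\Mhat_{ij}-M_{ij})^2}{\hat b_j}\le C(s+h_i),\qquad \sum_i\frac{(\Mhat_{ij}-M_{ij})^2}{\hat a_i}\le C(s+h'_j).
\]
\item[(b)] $\sum_{i,j}(\Mhat_{ij}-M_{ij})^2/(\hat a_ib_j)\le C\cD$.
\item[(c)] We have $\hat a_i\le2a_i$ and $\hat b_j\le2b_j$ for all $i,j$. Moreover, $\hat a_i=1$ for all but $CLn$ rows.
\end{enumerate}
\end{theorem}

The bounds \eqref{eq:summary} and \eqref{eq:D} follow by inserting (c) into (a) and (b). The proof uses five lemmas. The first two are deterministic.

For a matrix $B$ and a row vector $x$, define a norm by
\[
\abs x_B^2=x(I+B^TB)^{-1}x^T=\min_w\big\{\norm{x-w^TB}^2+\norm w^2\big\}=\sup_{z\ne0}\frac{(xz)^2}{\norm z^2+\norm{Bz}^2}.
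\]
The ridge leverage score of row $k$ is $\ell_k(B)=\abs{B_k}_B^2$. These scores sum to $\sum_k\sigma_k(B)^2/(1+\sigma_k(B)^2)$.

\begin{lemma}\label{lem:linear}
\begin{enumerate}
\item[(i)] We have $\abs x_B\le\norm x$, $\abs{w^TB}_B\le\norm w$ and $\abs x_{B'}\le(1+\norm{B-B'})\abs x_B$. Consequently,
\[
\sqrt{\ell_k(B')}\le(1+\norm{B-B'})\big(\sqrt{\ell_k(B)}+\norm{B_k-B_k'}\big).
\]
\item[(ii)] If $D\succeq I$ is diagonal and $\norm Q\le1$, then $\ell_k(DBQ)\le D_{kk}^2\,\ell_k(B)$.
\item[(iii)] If every row of $S$ has norm at most $\rho$ and every column has at most $\Delta$ nonzero entries, then $\norm S\le\rho\sqrt\Delta$.
\end{enumerate}
\end{lemma}

\begin{proof}
The first two claims in (i) follow from the minimum formula. The third follows from the supremum formula, because $\norm{(z,Bz)}\le(1+\norm{B-B'})\norm{(z,B'z)}$. For (ii), use the supremum formula and $\norm z^2+\norm{DBQz}^2\ge\norm{Qz}^2+\norm{BQz}^2$. For (iii), Cauchy--Schwarz gives $\norm{Sz}^2\le\rho^2\sum_k\sum_{l:S_{kl}\ne0}z_l^2\le\rho^2\Delta\norm z^2$.
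\end{proof}

\begin{lemma}\label{lem:fixed}
Let $\cF_i(h)$ denote the right side of \eqref{eq:fixed}. There is a solution $h\ge0$ of \eqref{eq:fixed} such that $h\le g$ whenever $g\ge0$ and $\cF(g)\le g$. It satisfies $h_i\le\norm{M_i}^2$, and the matrix $W=\sqrt{q/s}\,\diag(a)^{-1/2}M$ satisfies
\begin{equation}\label{eq:lev}
\ell_i(W)=q(1-1/a_i),\qquad\sum_i\ell_i(W)\le q\cD/s .
\end{equation}
The same statements hold for the columns.
\end{lemma}

\begin{proof}
We have $\cF_i(g)=M_i\big(I+q\sum_kM_k^TM_k/(s+g_k)\big)^{-1}M_i^T$. This is continuous, nondecreasing in $g$ and at most $\norm{M_i}^2$. The iterates of $\cF$ starting from $0$ therefore increase to a solution, and they stay below any $g\ge0$ with $\cF(g)\le g$. At the solution, the same formula reads $h_i=(s/q)a_i\ell_i(W)$, which is the first part of \eqref{eq:lev}. The second part follows from $\sigma_k(W)^2\le(q/s)\sigma_k(M)^2$.
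\end{proof}

Next we divide the data into independent batches.

\begin{lemma}\label{lem:split}
From the observations one can generate $3L$ independent batches, three for each $t\in\{0,\dots,L-1\}$, with the following law. A batch contains each pair $(i,j)$ independently with probability $p_0$. For each such pair it supplies an independent unbiased observation of $M_{ij}$ with variance $c_{ij}^2\lambda_{ij}/\theta_t$, where $\theta_t=2^{t-L}/3$.
\end{lemma}

\begin{proof}
The union of $3L$ independent masks contains a given pair with probability $\bar p=1-(1-p_0)^{3L}\le p$. Keep each element of $\Omega$ with probability $\bar p/p$, and draw the set of masks containing it from the corresponding conditional law. Independently, assign each of the $X_{ij}$ counted events to at most one batch, choosing a given batch of index $t$ with probability $\theta_t$. This is possible because $3\sum_t\theta_t<1$. The shares are independent $\Poi(\theta_t\lambda_{ij})$ variables. A batch that contains $(i,j)$ reports $c_{ij}/\theta_t$ times its share, plus $c'_{ij}$.
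\end{proof}

For the rest of this subsection, we identify each $m\times n$ matrix $U$ with the symmetric $d\times d$ matrix $\left[\begin{smallmatrix}0&U\\U^T&0\end{smallmatrix}\right]$. Indices $k\le m$ refer to rows, and indices $k>m$ refer to columns. Thus $\ell_k$ is the leverage score of a row of $U$ or of $U^T$. We write $a_{m+j}=b_j$, $\hat a_{m+j}=\hat b_j$, $A=\diag(a_k)$ and $\Ahat=\diag(\hat a_k)$.

\paragraph{The estimator.}
Let $\tau_t=2^{L-t}\sqrt{s/q}$, and start from $\Mhat=0$ and $\Ahat=I$. At the start of round $t\in\{0,\dots,L-1\}$, put
\[
K=\tau_t^{-1}\Ahat^{-1/2}M\Ahat^{-1/2},\qquad\Khat=\tau_t^{-1}\Ahat^{-1/2}\Mhat\Ahat^{-1/2}.
\]
After the same rescaling, a batch of index $t$ has a $0/1$ mask $\omega$ and values $K_{kl}+\xi_{kl}$. The noise $\xi$ is centered, and
\begin{equation}\label{eq:noise}
\sum_l\E\xi_{kl}^2\le\frac s{\theta_t\tau_t^2}\le2q\qquad\text{for all }k.
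\end{equation}
The round has four steps.
\begin{enumerate}
\item Let $\psi$ clip its argument to $[-2\beta,2\beta]$. From the first batch form
\[
Y_{kl}=\Khat_{kl}+p_0^{-1}\omega_{kl}\,\psi(K_{kl}+\xi_{kl}-\Khat_{kl}),
\]
and form $Y'$ in the same way from the second batch.
\item Among block-diagonal matrices with blocks of sizes $m$ and $n$, let $P$ minimize $\tr P$ subject to
\[
0\preceq P\preceq I,\qquad\max_kP_{kk}\le\gamma^2,\qquad\norm{Y(I-P)}\le1 .
\]
Set $\Khat^+=Y'PY(I+Y^2)^{-1}PY'$, which is symmetric with zero diagonal blocks. Replace $\Mhat$ by $\tau_t\Ahat^{1/2}\Khat^+\Ahat^{1/2}$.
\item Using the third batch, find for each $k$ the smallest $u\in\{1,2,4,\dots,4^{L+1}\}$ such that
\[
\hat\rho_k(u)=p_0^{-1}\sum_l\omega_{kl}\min\big\{4(K_{kl}+\xi_{kl}-\Khat^+_{kl})^2/u,\ \beta^2\big\}\le\alpha/8 .
\]
Then multiply each $\hat a_k$ by its value of $u$.
\item Let $\Khat'=\tau_{t+1}^{-1}\Ahat^{-1/2}\Mhat\Ahat^{-1/2}$, recomputed whenever a weight changes. While some row index $k$ has $\ell_k(\Khat')>\alpha$, double $\hat a_k$. Then do the same for the column indices.
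\end{enumerate}
If a step is infeasible or a weight exceeds $4^{L+1}$, the estimator stops and returns zero. Hence there are $O(dL)$ doublings in all. Lemma~\ref{lem:fixed} and \eqref{eq:params} give $2a_k\le4^{L+1}$, so this cap is respected as long as $\hat a_k\le2a_k$.

\paragraph{The invariant.}
For the analysis, define at level $\tau_t$
\[
Z=K-\Khat,\qquad S_{kl}=Z_{kl}\mathbf 1_{\{\abs{Z_{kl}}>\beta\}},\qquad B=K-S,\qquad\Theta=\Ahat^{1/2}A^{-1/2}.
\]
Write $\Theta_k$ for the diagonal entries of $\Theta$, and put $q_k=q(1-1/a_k)$ and $\nu=\sum_kq_k$. We have $\Theta K=\tau_t^{-1}A^{-1/2}M\Ahat^{-1/2}$, where $\tau_t\ge\sqrt{s/q}$ and $\Ahat\succeq I$. Lemmas~\ref{lem:linear}(ii) and \ref{lem:fixed} therefore give
\begin{equation}\label{eq:true}
\ell_k(\Theta K)\le q_k\le q,\qquad\nu\le2q\cD/s .
\end{equation}
We will show that the following conditions hold at every level, for all $k$:
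\begin{align}
&\hat a_k\le2a_k,\tag{I1}\\
&\Theta_k\norm{Z_k}\le\sqrt\alpha\quad\text{and}\quad\norm{\Theta Z}_F\le2000\sqrt\nu,\tag{I2}\\
&\textstyle\sum_l\min\{Z_{kl}^2,\beta^2\}\le\alpha,\tag{I3}\\
&\ell_k(B)\le\gamma^2.\tag{I4}
\end{align}
By (I3), each row and column of $S$ has at most $\Delta=\alpha/\beta^2$ nonzero entries. Since $\sqrt{\alpha\Delta}=\delta$, condition (I2), Lemma~\ref{lem:linear}(iii) and Cauchy--Schwarz give
\begin{equation}\label{eq:spikes}
\norm{\Theta S}\le\delta,\qquad\Theta_k\norm{S_k}_1\le\delta .
\end{equation}
In the next two lemmas, probabilities are conditional on all previously used batches.

\begin{lemma}\label{lem:estimate}
Suppose that (I1)--(I4) hold at level $\tau_t$. With probability at least $1-d(d+3)e^{-2000L}$, step 2 is feasible and, with $Z^+=K-\Khat^+$, we have for all $k$
\begin{gather}
\norm{B-\Khat^+}\le9,\qquad\norm{B_k-\Khat^+_k}\le9\gamma,\label{eq:est1}\\
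\norm{\Theta Z^+}\le13,\qquad\Theta_k\norm{Z^+_k}\le\sqrt\alpha/100,\qquad\norm{\Theta Z^+}_F\le1000\sqrt\nu.\label{eq:est2}
\end{gather}
\end{lemma}

\begin{proof}
We first show that $Y$ and $Y'$ are close to $B$. Write $Y=B+F+N$ and $Y'=B+F+N'$, where $F=\E Y-B$. If $\abs{Z_{kl}}>\beta$, then $\abs{F_{kl}}\le2\beta$. Otherwise $\abs{F_{kl}}\le\E(\abs{\xi_{kl}}-\beta)_+\le\E\xi_{kl}^2/\beta$. By \eqref{eq:noise},
\[
\norm{F_k}_1\le2\beta\Delta+2q/\beta\le3\delta,
\]
and so $\norm F\le3\delta$ by symmetry.

Up to symmetry, the entries of $N$ are independent, centered and bounded by $4\beta/p_0=4\delta^2/L$. Since $\psi(z+\xi)^2\le8\min\{z^2,\beta^2\}+2\xi^2$, their variances sum to at most $(8\alpha+4q)/p_0\le9\delta^3/L$ in each row. We use the matrix Bernstein inequality \cite[Theorem 6.1.1]{Tropp}. It states that if $V$ is a sum of independent centered $d_1\times d_2$ matrices of norm at most $b$, and $v\ge\max\{\norm{\E VV^T},\norm{\E V^TV}\}$, then
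\[
\P(\norm V\ge x)\le(d_1+d_2)\exp\Big(-\frac{x^2}{2(v+bx/3)}\Big).
\]
Thus each of $\norm N$ and $\norm{N'}$ exceeds $\delta$ with probability at most $de^{-L/(21\delta)}$. Outside these events, $\norm{Y-B}\le4\delta$ and $\norm{Y'-B}\le4\delta$.

The matrix $P^*=B^2(I+B^2)^{-1}$ is block-diagonal and has diagonal entries $\ell_k(B)\le\gamma^2$. It also satisfies $\norm{Y(I-P^*)}\le1/2+4\delta$. Hence step 2 is feasible, and
\begin{equation}\label{eq:trace}
\norm P_F^2\le\tr P\le\sum_k\ell_k(B).
\end{equation}
The rows of $P$ have norm at most $\gamma$, and $P$ is independent of $N'$. Applying Bernstein's inequality to $N'_kP=\sum_lN'_{kl}P_l$ shows that $\norm{N_k'P}\le\delta\gamma$, except with probability $(d+1)e^{-L/(21\delta)}$. Also $\norm{F_kP}\le\gamma\norm{F_k}_1$. With the probability stated in the lemma, we therefore also have
\begin{equation}\label{eq:rownoise}
\norm{(Y'-B)_kP}\le4\delta\gamma\qquad\text{for all }k .
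\end{equation}

The rest of the proof is deterministic. Since $\norm{B(I-P)}\le3/2$, every row vector $x$ satisfies
\[
\norm{x(I-P)}\le\abs x_B\norm{(I+B^2)^{1/2}(I-P)}\le2\abs x_B .
\]
Let $\Xi=PY'-Y$, so that $\norm\Xi\le1+8\delta\le2$. Let $H=Y(I+Y^2)^{-1}(Y+\Xi)$. Then $\Khat^+=Y'PH$, $\norm H\le2$ and $I-H=(I+Y^2)^{-1}(I-Y\Xi)$. The last identity and Lemma~\ref{lem:linear}(i) give
\[
\norm{x(I-H)}\le3\abs x_Y\le4\abs x_B .
\]
For any matrix $U$ we have $U-\Khat^+=U(I-H)+U(I-P)H+(U-Y')PH$. Hence, for any vector $w$,
\begin{equation}\label{eq:master}
\norm{w^T(U-\Khat^+)}\le8\abs{w^TU}_B+2\norm{w^T(U-Y')P}.
\end{equation}
Take $U=B$. An arbitrary unit vector $w$ gives the first part of \eqref{eq:est1}. A coordinate vector, with (I4) and \eqref{eq:rownoise}, gives the second. By (I1) we have $\Theta\preceq\sqrt2I$, so $\norm{\Theta Z^+}\le\norm{\Theta S}+9\sqrt2\le13$.

Now take $U=K$. The supremum formula gives $\abs x_B\le\sqrt2\abs x_{\Theta B}$. Since $\Theta B=\Theta K-\Theta S$, Lemma~\ref{lem:linear}(i), \eqref{eq:true} and \eqref{eq:spikes} yield
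\begin{equation}\label{eq:key}
\Theta_k\abs{K_k}_B\le\sqrt2(1+\delta)\sqrt{\ell_k(\Theta K)}\le2\sqrt{q_k}.
\end{equation}
Moreover, $K-Y'=S+(B-Y')$. Thus $\norm{\Theta(K-Y')}\le7\delta$, and \eqref{eq:spikes} and \eqref{eq:rownoise} give $\Theta_k\norm{(K-Y')_kP}\le7\delta\gamma$. From \eqref{eq:master} we obtain
\[
\Theta_k\norm{Z_k^+}\le16\sqrt q+14\delta\gamma\le\sqrt\alpha/100,\qquad\norm{\Theta Z^+}_F\le16\sqrt\nu+14\delta\norm P_F .
\]

It remains to bound $\norm P_F$. If $a_k>2$, then $q_k\ge q/2$, and $\sqrt{\ell_k(B)}\le\gamma\le57\sqrt{q_k}/\delta$. If $a_k\le2$, then $\Theta_k^2\ge1/2$, and \eqref{eq:key} gives
\[
\sqrt{\ell_k(B)}\le\abs{K_k}_B+\norm{S_k}\le3\sqrt{q_k}+2\Theta_k\norm{Z_k}.
\]
By \eqref{eq:trace} and (I2), $\norm P_F\le(57/\delta+4000)\sqrt\nu$. This proves the last part of \eqref{eq:est2}.
\end{proof}

\begin{lemma}\label{lem:reweight}
Suppose that (I1)--(I4), \eqref{eq:est1} and \eqref{eq:est2} hold at level $\tau_t$. With probability at least $1-d(2L+3)e^{-2000L}$, conditions (I1)--(I4) hold at level $\tau_{t+1}$, and the round changes the weights of at most $Cn$ rows.
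\end{lemma}

\begin{proof}
Unprimed symbols keep their values from the start of the round. Primed symbols refer to level $\tau_{t+1}$ and the updated weights $\hat a'_k$. With $Q=\diag(\hat a_k/\hat a_k')^{1/2}\preceq I$, we have
\begin{equation}\label{eq:update}
\Khat'=2Q\Khat^+Q,\qquad Z'=2QZ^+Q,\qquad\Theta'Z'=2\Theta Z^+Q .
\end{equation}
The last identity and \eqref{eq:est2} give (I2), whatever the new weights are.

Consider step 3, and let $\rho_k(u)=\sum_l\min\{4(Z^+_{kl})^2/u,\beta^2\}$. The inequality $\min\{(x+y)^2,\beta^2\}\le2\min\{x^2,\beta^2\}+2y^2$ and \eqref{eq:noise} give
\[
\E\hat\rho_k(u)\le2\rho_k(u)+16q,\qquad\rho_k(u)\le2\E\hat\rho_k(u)+16q .
\]
Thus $\E\hat\rho_k(u)\ge\alpha/4$ if $\rho_k(u)>\alpha$, and $\E\hat\rho_k(u)\le\alpha/16$ if $\rho_k(u)\le\alpha/64$. The summands of $\hat\rho_k(u)$ are independent and lie in $[0,\delta\alpha/L]$. By the Chernoff bounds, the test in step 3 rejects $u$ in the first case and accepts it in the second, except with probability $e^{-L/(48\delta)}$. We assume that this holds for all $d(2L+3)$ pairs $(k,u)$.

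If $u\hat a_k\ge a_k$, then $\rho_k(u)\le4\Theta_k^2\norm{Z_k^+}^2\le\alpha/64$, so $u$ passes the test. Hence step 3 is feasible and preserves (I1). The chosen $u$ has $\rho_k(u)\le\alpha$. This gives (I3), which is preserved by any further increase of the weights.

Consider step 4 at a moment when (I1) holds, and let $k$ be an index with $\hat a_k'\ge a_k$. We have $\Khat'=D(\Theta\Khat^+)Q$, where $D=2(\Theta')^{-1}\succeq I$ and $D_{kk}\le2$. By Lemma~\ref{lem:linear}, \eqref{eq:true} and \eqref{eq:est2},
\[
\sqrt{\ell_k(\Khat')}\le2\sqrt{\ell_k(\Theta\Khat^+)}\le28\big(\sqrt q+\sqrt\alpha/100\big)<\sqrt\alpha .
\]
The weight of such an index is not doubled. Hence (I1) is preserved and step 4 terminates. The pass over the columns cannot increase the scores of the rows, by Lemma~\ref{lem:linear}(ii). At the end, therefore, $\ell_k(\Khat')\le\alpha$ for all $k$.

For (I4), write $B'=\Khat'+R$ with $R=Z'-S'$. By (I3), the rows of $R$ have norm at most $\sqrt\alpha$. Let $V=2Q(B-\Khat^+)Q$. By \eqref{eq:est1}, $\norm V\le18$, and the rows of $R-V$ have norm at most $19\gamma$. By \eqref{eq:update}, $R-V=2QSQ-S'$, which has at most $2\Delta$ nonzero entries in each column. Lemma~\ref{lem:linear}(iii) gives $\norm{R-V}\le19\gamma\sqrt{2\Delta}\le1$. Thus $\norm R\le19$, and Lemma~\ref{lem:linear}(i) gives
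\[
\sqrt{\ell_k(B')}\le20(\sqrt\alpha+\sqrt\alpha)=\gamma .
\]

Finally, we count the rows whose weights change. Since $Z^+=S+(B-\Khat^+)$, every index satisfies $\rho_k(1)\le\Delta\beta^2+4(9\gamma)^2\le C\alpha$. The sum of $\rho_k(1)$ over the row indices equals its sum over the column indices, so it is at most $Cn\alpha$. A row changed in step 3 has $\rho_k(1)>\alpha/64$, so there are at most $Cn$ such rows.

A row changed in step 4 has score greater than $\alpha/2$ just after its last doubling, and doubling other row weights can only increase this score. Both facts follow from Lemma~\ref{lem:linear}(ii). At the end of the row pass, the row scores sum to $\sum\sigma^2/(1+\sigma^2)$, taken over the singular values of the $m\times n$ block of $2Q\Khat^+Q$. This is at most four times the corresponding sum for $\Khat^+$, which equals $\sum_{k>m}\ell_k(\Khat^+)$. By (I4), \eqref{eq:est1} and Lemma~\ref{lem:linear}(i), each $\ell_k(\Khat^+)$ is at most $(100\gamma)^2$. So step 4 also changes at most $Cn$ rows.
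\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
At level $\tau_0$ we have $\Ahat=I$, $\Theta\preceq I$ and $Z=K$. By \eqref{eq:params}, $\norm K^2\le q\le\alpha$. This gives (I1), (I3), the first part of (I2), and (I4), since $\ell_k(B)\le\norm{B_k}^2\le\norm{K_k}^2$. Because $\norm{\Theta K}\le1$, we also have $\norm{\Theta K}_F^2\le2\sum_k\ell_k(\Theta K)\le2\nu$, which completes (I2).

Now apply Lemmas~\ref{lem:estimate} and \ref{lem:reweight} in each round. Since $d\le2^L$, the total failure probability is at most $Ld(d+2L+6)e^{-2000L}\le2^{-L}\le\epsilon$. At the last level,
\[
\Theta Z=\sqrt{q/s}\;A^{-1/2}(M-\Mhat)\Ahat^{-1/2}.
\]
Since $\alpha/q=\delta^{-2}$, the first part of (I2) is (a). The second part of (I2) and \eqref{eq:true} give (b). Condition (I1) and the count in Lemma~\ref{lem:reweight} give (c).
\end{proof}

\subsection{Corollary on structured matrices}

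We record some cases in which \eqref{eq:fixed} is easy to bound. The ordinary leverage scores of the rows and columns of a matrix are the diagonal entries of the projections onto its column space and row space, respectively.

\begin{corollary}\label{cor:structured}
On the event of Theorem~\ref{thm:upper}, the following hold.
\begin{enumerate}
\item[(i)] If $M$ has rank $r$, then the squared error outside at most $2r/q$ rows and $2r/q$ columns is at most $Crs/q$.
\item[(ii)] Suppose that $M=\diag(x)M^0\diag(y)$ with all $x_i,y_j\ge1$, where $M^0$ has rank $r$ and all its ordinary leverage scores are at most $q/2$. Then
\[
\norm{\diag(x)^{-1}(\Mhat-M)\diag(y)^{-1}}_F^2\le Crs/q .
\]
\item[(iii)] Suppose that some columns of $M$ form a submatrix whose ordinary column leverage scores are at most $q/2$. Then each of these columns has squared error at most $Cs$ on the rows with $\hat a_i=1$, whatever the other columns are.
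\end{enumerate}
\end{corollary}

\begin{proof}
For rank $r$ we have $\cD\le rs/q$. By \eqref{eq:lev}, at most $2r/q$ rows have $a_i>2$, and likewise for the columns. So (i) follows from \eqref{eq:D}.

For (ii), let $\Pi$ be the projection onto the column space of $M^0$, and let $g_k=sx_k^2$. The choice $w_k=\Pi_{ik}x_i/x_k$ reproduces $M_i$ exactly and gives $\cF_i(g)\le2sx_i^2\Pi_{ii}/q\le g_i$. Lemma~\ref{lem:fixed} yields $a_i\le2x_i^2$. Similarly $b_j\le2y_j^2$, and \eqref{eq:D} applies.

For (iii), use the same argument on the columns, with $g_j=s$ inside the submatrix and $g_j=\norm{M_{\cdot j}}^2$ outside it. This gives $h_j'\le s$ inside the submatrix, and Theorem~\ref{thm:upper}(a) applies.
\end{proof}

Taking all $x_i=y_j=1$ in (ii) answers the incoherence question of \cite{MD}: the quadratic terms in \eqref{eq:md} disappear, at the cost of a factor $L^2$ in the variance term.

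\section{Lower bounds}\label{sec:lower}

We now show that the errors in Theorem~\ref{thm:upper} are close to the best possible for the particular matrix or model at hand. The first bound compares \eqref{eq:fixed} with the linear oracle. The second compares the linear oracle with all estimators.

\subsection{First lower bound}

\begin{theorem}\label{thm:oracle}
Let $M$ be any real matrix, let $\eta\in(0,1]$, and let $\cH=\{j:h_j'>s\}$. Then $e_j(\eta q)\ge h_j'/4$ for all but at most $4\eta\abs\cH$ indices $j\in\cH$. Furthermore, $\sum_je_j(\eta q)\ge\cD/2$.
\end{theorem}

\begin{proof}
Write $x_j=M_{\cdot j}$ and $\tau^2=s/q$, and let $T$ contain each column independently with probability $\eta q$. Define
\[
\Gamma=\tau^2I+\sum_k\frac{x_kx_k^T}{b_k},\qquad\Gamma_T=\tau^2I+\frac1q\sum_{k\in T}x_kx_k^T .
\]
Solving the quadratic problems in \eqref{eq:fixed} and \eqref{eq:oracle} gives
\[
h_j'=\tau^2x_j^T\Gamma^{-1}x_j,\qquad e_j(\eta q)=\tau^2\E\,x_j^T\Gamma_T^{-1}x_j .
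\]
The matrix inverse is operator convex, and $\E\Gamma_T\preceq\tau^2I+MM^T$. Hence
\[
\sum_je_j(\eta q)\ge\sum_k\frac{\tau^2\sigma_k(M)^2}{\tau^2+\sigma_k(M)^2}\ge\frac\cD2 .
\]

For the first claim, put $u_k=\Gamma^{-1/2}x_k/\sqrt{b_k}$. Then $\sum_ku_ku_k^T\preceq I$, and $\norm{u_k}^2=q(1-1/b_k)>q/2$ for $k\in\cH$. Let $\Pi$ be the projection onto the span of $\{u_k:k\in T\cap\cH\}$. Fix $j\in\cH$, and set
\[
y=(I-\Pi)\Gamma^{-1/2}x_j,\qquad z=\tfrac12\Gamma^{-1/2}y .
\]
The vector $z$ depends only on $T\cap\cH$, and it is orthogonal to $x_k$ for every $k\in T\cap\cH$. Since $b_k\le2$ outside $\cH$,
\[
\E\big[z^T\Gamma_Tz\mid T\cap\cH\big]=\tau^2\norm z^2+\eta\sum_{k\notin\cH}(x_k^Tz)^2\le2z^T\Gamma z=\tfrac12\norm y^2 .
\]
We have $x_j^T\Gamma_T^{-1}x_j\ge2x_j^Tz-z^T\Gamma_Tz$ and $2x_j^Tz=\norm y^2$. Therefore
\[
e_j(\eta q)\ge\frac{\tau^2}2\E\norm y^2=\frac{h_j'}2\Big(1-\frac{\E\norm{\Pi u_j}^2}{\norm{u_j}^2}\Big).
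\]
Finally, $\sum_j\E\norm{\Pi u_j}^2\le\E\tr\Pi\le\eta q\abs\cH$. So at most $4\eta\abs\cH$ indices have $\E\norm{\Pi u_j}^2>q/4$. Every other $j\in\cH$ satisfies $e_j(\eta q)\ge h_j'/4$.
\end{proof}

\begin{corollary}\label{cor:oracle}
Let $M$ satisfy \eqref{eq:params}, and let $\eta\in(0,1]$. There is a nonrandom set $\cJ$ of at least $(1-4\eta)n$ columns with the following property. With probability at least $1-\epsilon$, the set $\cI=\{i:\hat a_i=1\}$ has at least $m-CLn$ elements, and both inequalities in \eqref{eq:headline} hold.
\end{corollary}

\begin{proof}
Let $\cJ$ omit only the exceptional indices of Theorem~\ref{thm:oracle}. For $j\in\cJ$ we have $h_j'\le\max\{s,4e_j(\eta q)\}$, so Theorem~\ref{thm:upper}(a) gives the first inequality. For $j\in\cJ\cap\cH$, we also have $s+h_j'\le8e_j(\eta q)$. The columns outside $\cH$ have $b_j\le2$, so by Theorem~\ref{thm:upper}(b) their total error on $\cI$ is at most $C\cD\le2C\sum_je_j(\eta q)$. Adding these bounds gives the second inequality.
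\end{proof}

\subsection{Second lower bound}

Let $\phi_1,\dots,\phi_n\in[0,\infty)^r$ be arbitrary nonzero vectors, where $r$ is also arbitrary. Let $\lambda_{ij}=g_i^T\phi_j$, where the coordinates of $g_1,\dots,g_m\in\R^r$ are independent gamma variables with mean $1$ and shape $\kappa\ge3$. Column $j$ has mean rate $\mu_j=\norm{\phi_j}_1$. We measure error on the usual $\chi^2$ scale by taking as our target
\[
M_{ij}=\frac{\lambda_{ij}-\mu_j}{\sqrt{\mu_j}} .
\]
Our estimator is told the means $\mu_j$, but nothing else about the model.

Let $\cR_j(p')$ be the smallest possible value of $\E\norm{\widetilde M_{\cdot j}-M_{\cdot j}}^2$ at sampling probability $p'$. Here $\widetilde M$ ranges over all estimators, including those that know $\kappa$ and $\phi_1,\dots,\phi_n$.

\begin{theorem}\label{thm:bayes}
For each $p'\in(0,1]$, with probability at least $1-5n/m$ over $M$,
\[
\cR_j(p')\ge e_j(p')/6\qquad\text{for all }j,
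\]
where $e_j$ is defined with $s=2m$.

Consequently, suppose that $m\ge\max\{3,n\log m\}$ and $\eta\in(0,1]$. Run the estimator with $s=2m$ and $2^L\ge\max\{d/\epsilon,\,2m(\sum_j\mu_j)^{1/2}\}$. With probability at least $1-\epsilon-10n/m$, there are sets $\cI$ and $\cJ$, omitting at most $CLn$ rows and $4\eta n$ columns, such that
\[
\sum_{i\in\cI}(\Mhat_{ij}-M_{ij})^2\le C\big(m+\cR_j(\eta q)\big)\quad\text{for all }j\in\cJ,\qquad
\sum_{i\in\cI,\,j\in\cJ}(\Mhat_{ij}-M_{ij})^2\le C\sum_{j=1}^n\cR_j(\eta q).
\]
\end{theorem}

The quantity $m+\cR_j$ is exactly the Bayes risk of predicting fresh normalized counts in column $j$.

\begin{proof}
Put $y_j=\phi_j/\sqrt{\mu_j}$, so that $M_{ij}=(g_i-\mathbf 1)^Ty_j$. The rows are independent, so the Bayes estimator of $M_{ij}$ uses only the set $T$ of observed positions in row $i$ and the counts there.

We use the multivariate van Trees inequality \cite{GL}. It states that the Bayes risk for a linear functional $y^Tg$ is at least $y^T(J_0+\E J(g))^{-1}y$, where $J_0$ and $J(g)$ are the Fisher information matrices of the prior and of the observations. It applies here because the likelihood is smooth and the prior density is smooth and vanishes at the boundary. For the gamma prior,
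\[
J_0=\frac{\kappa^2}{\kappa-2}\,I\preceq3\kappa I .
\]
The ratio $\lambda_{ik}/\mu_k$ is a convex combination of the coordinates of $g_i$. Jensen's inequality therefore gives $\E(\mu_k/\lambda_{ik})\le\kappa/(\kappa-1)\le3/2$. Conditionally on $T$,
\[
\E J(g_i)=\sum_{k\in T}\E\frac{\phi_k\phi_k^T}{\lambda_{ik}}\preceq\frac32\sum_{k\in T}y_ky_k^T .
\]
Thus $\cR_j(p')\ge\bar e_j/3$, where
\[
\bar e_j=m\E_T\,y_j^T\Big(\kappa I+\frac12\sum_{k\in T}y_ky_k^T\Big)^{-1}y_j
=\E_T\min_w\Big\{\frac m\kappa\Big\lVert y_j-\sum_{k\in T}w_ky_k\Big\rVert^2+2m\norm w^2\Big\}.
\]

Let $w_T$ be the minimizer, and let $z_T=y_j-\sum_k(w_T)_ky_k$. Using the same $w_T$ in \eqref{eq:oracle} gives
\[
e_j(p')\le\sum_{i=1}^m\E_T\big((g_i-\mathbf 1)^Tz_T\big)^2+2m\E_T\norm{w_T}^2 .
\]
The right side has mean $\bar e_j$. The gamma kurtosis is $3+6/\kappa\le5$, so $\E((g_i-\mathbf 1)^Tz)^4\le5(\norm z^2/\kappa)^2$ for every $z$. By Minkowski's inequality and independence of the rows, the variance of the right side is at most $5m(\E_T\norm{z_T}^2/\kappa)^2\le5\bar e_j^2/m$. Chebyshev's inequality and a union bound show that, with probability at least $1-5n/m$, we have $e_j(p')\le2\bar e_j$ for all $j$. This proves the first claim.

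It remains to check \eqref{eq:params}, in which $c_{ij}^2\lambda_{ij}=\lambda_{ij}/\mu_j$. Each column sum has mean $m$ and variance at most $m/3$, so it exceeds $2m$ with probability at most $1/(3m)$. Each row sum is $n$ times a convex combination of the coordinates of $g_i$, and $\E e^{g_{ik}}=(1-1/\kappa)^{-\kappa}\le4$. By Jensen's and Markov's inequalities, a row sum exceeds $2m$ with probability at most $4e^{-2m/n}\le4/m^2$.

Hence all these sums are at most $2m$ with probability at least $1-5n/m$. On this event, $\abs{M_{ij}}\le2m\sqrt{\mu_j}$, and so $\norm M/\sqrt s\le2m(\sum_j\mu_j)^{1/2}$. Now apply Corollary~\ref{cor:oracle} conditionally on $M$, and use the first claim with $p'=\eta q$.
\end{proof}

\subsection{How closely do the bounds match?}\label{sec:matching}

Corollary~\ref{cor:oracle} is informative for tall matrices, but other shapes reduce to this case. Assign the columns independently and uniformly to $G$ groups, and run the estimator on each group, with $\epsilon/G$ in place of $\epsilon$. In a group of $n'$ columns, the discarded rows contain at most $CL(n')^2$ entries. Summed over the groups, this bound has expectation at most $CL(n+n^2/G)$. Averaged over the partition, the oracle error of column $j$ within its own group is at most $e_j(\eta q/G)$. For a square matrix with $n\ge L/\eta$, taking $G$ of order $L/\eta$ therefore extends the comparison to all but an $O(\eta)$ fraction of the entries, on average over the partition. The cost is a further factor $G$ in the oracle's sampling probability.

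The weights in the denominators of \eqref{eq:summary} cannot be dropped by any estimator. Fix $p<1$ and $\epsilon$, let $\zeta$ be large, and consider the two rate matrices
\[
M=\begin{bmatrix}x&y\mathbf 1_k^T\\y\mathbf 1_k&0\end{bmatrix},\qquad x\in\{0,\zeta\},\qquad k=\lceil2/q\rceil,\qquad ky^2=\zeta^{3/2}.
\]
Condition \eqref{eq:params} holds with $s=2\zeta$ and $L=\lceil\log_2\zeta\rceil$. Taking $w$ constant on the last $k$ rows in Lemma~\ref{lem:fixed} gives $h_i\le s$ for $i\ge2$ and $h_1\le(1+4/q)\zeta^{3/2}$. The same holds for the columns, so all the right sides in \eqref{eq:summary} are $o(\zeta^2)$. However, the two matrices cannot be distinguished unless the corner is observed. For one of them, any estimator has squared error at least $\zeta^2/4$ in that entry with probability at least $(1-p)/2$.

Two gaps remain. The first is the factor $L^2$ in the sampling probability: one logarithm pays for the number of rounds, and the other pays for controlling all rows and columns at once. The second is the exceptional set of columns in Theorem~\ref{thm:oracle}. The oracle can learn from the difference of two columns even when it can predict neither of them, whereas \eqref{eq:fixed} treats their errors as independent noise. We do not know whether a polynomial-time estimator can match the oracle on these columns as well.

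\section{Conclusion and future work}

We have given an estimator whose error on an arbitrary matrix is governed, row by row and column by column, by the fixed-point equation \eqref{eq:fixed}. Outside a small set of rows and columns, and up to logarithmic factors in the sampling probability, it does as well as linear prediction with a known Gram matrix. In gamma--Poisson models, it does as well in the same sense as Bayesian inference with known topics. Low rank and incoherence are then sufficient conditions for the solution of \eqref{eq:fixed} to be small, and the estimator does not need to know whether they hold.

It would be useful to run all rounds on the same observations, as \cite{Hariri2} does for incoherent matrices, since this could remove the dependence on the dynamic range. Replacing the semidefinite program by a spectral computation would bring the method closer to practice. Finally, our oracle faces the same noise level in every column after a known normalization. We do not know how to compete with an oracle that also exploits the variation of the Poisson variance within a column.

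\end{document}
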